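# When Re-evaluating the Largest Losses Repairs Independent Evaluation: Minimax Rates and the Value of Input Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed losses make selection by Expected Shortfall (ES) slower when each model has been evaluated on its own inputs. We ask how many further evaluations repair such records, and whether it matters that the records identify their inputs.

There are $K$ candidates and one reference, with $n$ independent records each. The reference loss is bounded in $L^p$, $1<p<2$, and candidate–reference differences are bounded in $L^r$, $2\le r\le\infty$. The records alone are known to give minimax simple regret of order $(\log K/n)^\gamma$, where $\gamma=\gamma(p,r)<1/2$. We determine the minimax regret, up to constants, for every budget $N$ of fully adaptive further evaluations. If recorded inputs can be revisited, it is $n^{-\gamma}(K/N)^{1/2-\gamma}$ for $K\le N\le Kn$. An average of one evaluation per candidate therefore removes the factor $\log K$.

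We also determine the regret when only fresh inputs are available. For fixed $K$, a polynomial number of evaluations is then needed before the rate improves at all. For many candidates, a moment threshold appears. Sharing the search for large losses recovers the exponent attainable with identifiers, at every budget, if and only if $r\ge 1+p+\sqrt{1+p^2}$.

## 1 Introduction

Suppose several models have been evaluated on separately drawn inputs, and a small budget remains. The evaluator could draw new inputs and run all models on them. Alternatively, the evaluator could look up inputs on which one model incurred a large loss and run another model there. The second option requires an identifier for each recorded input. We determine the best rate of tail-risk selection with and without these identifiers.

Our starting point is the separation proved by Anonymous (2026). Under a $p$th-moment bound on a reference loss and an $r$th-moment bound on loss differences, $n$ shared inputs give minimax regret of order $\sqrt{\log K/n}$. Independent inputs give $(\log K/n)^\gamma$, with
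$$\gamma=\frac{p(1-1/r)}{p+2-2p/r}<\frac12 .$$
Their Corollary 26 shows that evaluating the reference on all $Kn$ candidate inputs restores the square-root rate. They also test smaller budgets empirically, choosing inputs without looking at the recorded losses.

Looking at those losses changes the rate. With $m=N/K$ further evaluations per candidate, we prove that the minimax regret with identifiers satisfies
$$\mathfrak R_{\rm link}\asymp n^{-\gamma}\,m^{-(1/2-\gamma)},\qquad 1\le m\le n. \tag{1}$$
When $m=n^y$ with $0<y<1$, this is polynomially smaller than both $n^{-\gamma}$, the rate of the records alone, and $m^{-1/2}$, the rate of the new evaluations alone.

Without identifiers, the evaluator must find the large losses again. This creates two additional terms in the regret. One is the cost of finding inputs on which the reference has a large loss, and all candidates can share it. The other comes from rare large losses of a single candidate, and cannot be shared. Comparing these terms with (1) shows exactly when identifiers improve the exponent.

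## 2 Two Re-evaluation Experiments

Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. For an integrable loss $Z$,
$$\mathrm{ES}_\alpha(Z)=\min_{t\in\mathbb R}\{t+\tau^{-1}\mathbb E(Z-t)_+\},\tag{2}$$
and every $\alpha$-quantile attains the minimum (Rockafellar & Uryasev, 2002). Let $P$ be the joint law of the losses $(L_0,\dots,L_K)$ on one input, where model $0$ is the reference. Write
$$\rho_j=\mathrm{ES}_\alpha(L_j),\qquad \theta_j=\rho_j-\rho_0,\qquad \rho_\star=\min_{j\in[K]}\rho_j .$$

**Moment assumptions.** We use the class $\mathcal P=\mathcal P_{K,p,r}(M_0,B)$ of Anonymous (2026). For fixed $1<p<2$, $2\le r\le\infty$ and $M_0,B>0$, it consists of all laws with
$$\mathbb E|L_0|^p\le M_0,\qquad \max_{j\in[K]}\|L_j-L_0\|_{r}\le B .$$

**The archive.** Inputs $i=1,2,\dots$ carry independent rows $(L_{i,0},\dots,L_{i,K})$ with law $P$. Fix disjoint sets $\mathcal I_0,\dots,\mathcal I_K$ of $n$ inputs each. The *archive* consists of the entries $L_{i,j}$ with $i\in\mathcal I_j$, and is observed at no cost. All other inputs are *fresh*.

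A *query* names a pair $(i,j)$ and returns $L_{i,j}$. A procedure makes at most $N$ queries and then selects $\widehat j\in[K]$. Each decision may depend on the archive, all earlier answers, and an independent random seed. No features of the inputs are observed.

**Linked records.** In the linked experiment, a query may name any input, including one in the archive.

**Unlinked records.** In the unlinked experiment, queries must name fresh inputs. Several models may still be evaluated, adaptively, on the same fresh input.

**Fixed-budget selection risk.** For $\mathsf e\in\{\mathrm{link},\mathrm{unl}\}$, define
$$\mathfrak R_{\mathsf e}=\inf_{\text{procedures in }\mathsf e}\ \sup_{P\in\mathcal P}\mathbb E_P[\rho_{\widehat j}-\rho_\star].$$
Throughout, $m=N/K$ and $\Lambda=\log_2K$. Negative powers of zero equal $+\infty$. Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $(\alpha,p,r,M_0,B)$.

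## 3 Main Minimax Results

Put
$$a=p(1-1/r),\qquad d=2a+2-p,\qquad \phi(s)=\frac{s}{2s+2-p}\quad(s\ge0).$$
The function $\phi$ is increasing, is smaller than $1/2$, and satisfies $\phi(a)=\gamma$.

**Theorem 1 (Linked records).** *For all integers $K\ge2$, $n\ge\Lambda$ and $N\ge0$,*
$$\mathfrak R_{\rm link}\asymp\begin{cases}\left(\dfrac{\log(1+K/\max\{N,1\})}{n}\right)^{\gamma},&N<K,\\[2mm] n^{-\gamma}(K/N)^{1/2-\gamma},&K\le N\le Kn,\\[1mm] \sqrt{K/N},&N>Kn.\end{cases}\tag{3}$$

The unlinked rate involves three more exponents:
$$\beta=\phi(a-p/2),\qquad \gamma'=\phi(r-1),\qquad\beta'=\phi(r/2-1).$$
The last two are used only for $r<\infty$. For $0\le b\le g<1/2$, set $m_*=n^{(g-b)/(1/2-b)}$ and
$$\Phi_{g,b}=\begin{cases}\left(\dfrac{\log(1+\min\{K,m_*/m\})}{n}\right)^g,&m<m_*,\\[2mm] n^{-b}m^{-(1/2-b)},&m_*\le m\le n,\\[1mm] m^{-1/2},&m>n.\end{cases}$$
The right side of (3) is $\Phi_{\gamma,\gamma}$. Finally, let
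$$\Psi=\min\left\{(\Lambda/n)^\gamma,\ \ \Lambda^{1/2}n^{-\beta}N^{-(1/2-\beta)},\ \ (\Lambda/N)^{1/2}\right\}.$$

**Theorem 2 (Unlinked records).** *Under the conditions of Theorem 1,*
$$\mathfrak R_{\rm unl}\asymp\Phi_{\gamma,\gamma}+\Psi+\Phi_{\gamma',\beta'},\tag{4}$$
*where the last term is omitted if $r=\infty$.*

**Interpretation and scope.** Both theorems are sharp in their logarithmic factors. At $N=0$ they reduce to the independent rate of Anonymous (2026). The lower bounds hold even if the procedure is told the reference marginal and every model's lower $\alpha$-quantile. The upper bounds use at most $2+\log_2\Lambda$ batches of queries.

Identifiers help because they let recorded losses guide the queries. If a linked procedure chooses the set of inputs it will query independently of the losses, its worst-case regret is still at least of order $\Psi$ (Remark 13).

## 4 Why Input Identifiers Change the Rate

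This section explains the terms in (3) and (4). The appendices contain the proofs.

**The archive estimates the body and locates the tail.** Split each loss at a threshold $T\ge1$. The archive estimates the contribution below $T$ with error of order $T^{1-p/2}/\sqrt n$. What remains is the mean of
$$D=(L_j-T)_+-(L_0-T)_+ .$$
This mean is $O(T^{-a})$. Ignoring it and optimizing $T$ gives $n^{-\gamma}$.

The positive part of $D$ vanishes unless $L_j>T$, and the negative part vanishes unless $L_0>T$. The two archives already list inputs of each kind. Evaluating the missing model on $m$ of them reduces the tail error to $T^{-a}/\sqrt m$. Optimizing $T$ now gives (1).

**Unlinked records require two searches.** Evaluating the reference on $N$ fresh inputs yields only about $NT^{-p}$ tail inputs. In addition, a candidate may have a loss of size $T$, with probability about $T^{-r}$, on inputs where the reference loss is small. The archive cannot separate these *private spikes* from the more frequent common tail. Evaluating other models need not locate them either.

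**Elimination trades confidence against budget.** Reducing the field to a fraction $2^{-\ell}$ of the candidates requires estimates with error probability about $2^{-\ell}$. It raises the budget per remaining candidate to $m_\ell=m2^\ell$. For $1\le\ell\le\Lambda$, the archive error and the three tail errors are
$$\begin{aligned}A&=T^{1-p/2}\sqrt{\ell/n},& Q_1&=T^{-a}\min\{1,m_\ell^{-1/2}\},\\ Q_2&=T^{-a}\min\{1,\sqrt{\ell T^p/N}\},\quad& Q_3&=T^{1-r}\min\{1,\sqrt{T^r/m_\ell}\},\end{aligned}\tag{5}$$
with $Q_3=0$ if $r=\infty$. Define
$$\omega_k(\ell)=\sup_{T\ge1}\min\{A,Q_k\},\qquad\Omega_k=\sup_{1\le\ell\le\Lambda}\omega_k(\ell).$$
With $\mathcal K_{\rm link}=\{1\}$ and $\mathcal K_{\rm unl}=\{1,2,3\}$, we prove
$$\mathfrak R_{\mathsf e}\asymp\max_{k\in\mathcal K_{\mathsf e}}\Omega_k.\tag{6}$$
Evaluating the three suprema gives both theorems.

## 5 Consequences for Evaluation Budgets

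### 5.1 Reaching the Synchronized Rate

**Corollary 3.** *Let $N_{\rm sync}=Kn/\Lambda^{d/(2-p)}$. For $n\ge\Lambda$ and $K\le N\le Kn$,*
$$\mathfrak R_{\rm link}\asymp\sqrt{\frac{\log K}{n}}\left(\frac{N_{\rm sync}}N\right)^{1/2-\gamma}.$$

When $N_{\rm sync}/K\to\infty$, order $N_{\rm sync}$ queries are therefore necessary and sufficient to match the rate of $n$ shared inputs. As $K$ grows, this is a vanishing fraction of the original evaluation cost.

### 5.2 A Fixed Number of Candidates

**Corollary 4.** *For fixed $K$, $n\ge\Lambda$ and $1\le N\le n$, with constants that also depend on $K$,*
$$\mathfrak R_{\rm link}\asymp n^{-\gamma}N^{-(1/2-\gamma)},\qquad \mathfrak R_{\rm unl}\asymp n^{-\gamma}\min\left\{1,(n^{p/d}/N)^{1/2-\beta}\right\}.$$

Without identifiers, the first $n^{p/d}$ queries improve the regret by at most a constant factor. For example, take $p=1.4$ and $r=2$, so that the archive gives regret $n^{-0.35}$. Reaching $n^{-0.4}$ takes order $n^{1/3}$ queries with identifiers and order $n^{4/5}$ without them.

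### 5.3 Many Candidates and a Moment Threshold

**Corollary 5.** *Let $n\to\infty$, $K=n^{x+o(1)}\ge2$ and $m=n^{y+o(1)}$, where $x\ge0$ and $0<y<1$. Then $\mathfrak R_{\rm unl}/\mathfrak R_{\rm link}=n^{o(1)}$ if and only if both of the following hold:*

*(i) $x\ge(1-y)p/d$;*

*(ii) $r\ge r^\star:=1+p+\sqrt{1+p^2}$, or $y\le1-d/(2r-p)$.*

*Otherwise the ratio grows polynomially in $n$.*

Condition (i) says that there are enough candidates to share the search for the common tail. Condition (ii) says that private spikes are harmless. If $r<r^\star$, identifiers improve the exponent for all $y$ sufficiently close to one, however large $x$ is. At $p=1.4$, the threshold is $r^\star\approx4.12$.

## 6 Related Work

**Shared and independent inputs.** Anonymous (2026) introduced the class $\mathcal P$, the exponent $\gamma$, and the relative truncation-bias bound behind it. Our first lower-bound family combines their remote-tail and noisy-contrast ideas. Their remote-tail family alone would not suffice, because one paired tail observation reveals whether a candidate is the best.

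**Two-phase sampling and active evaluation.** Using a cheap first measurement to choose where to take a second goes back to Neyman (1938). Wang et al. (2023) optimize semiparametric efficiency bounds for such designs. Kossen et al. (2021), Zrnic & Candès (2024), and Ashouritaklimi et al. (2026) choose labels to reduce estimator variance. For tail risk, Heinkenschloss et al. (2018) use reduced models to locate the risk region, and Mansouri (2026) allocates audits of hidden labels under bounded losses. The idea of sampling the tail is thus established. Our contribution is its minimax theory for selection when marginal variances may be infinite, where the design changes the exponent.

**Elimination and offline data.** Median elimination and sequential halving remove the union-bound cost of selecting among many arms (Even-Dar et al., 2006; Karnin et al., 2013; Zhao et al., 2023). Agarwal et al. (2017) use faster elimination to save rounds. We adapt these schemes so that every round can reuse the whole archive. The last regime of (3) is the familiar bandit rate, and our testing argument follows the truncated change of measure of Mannor & Tsitsiklis (2004). Agrawal et al. (2023) and Yang et al. (2025) study fixed-confidence identification with offline samples. In their models, an offline observation cannot be revisited with another arm.

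## 7 Scope and Conclusion

An independently collected archive supplies both marginal loss estimates and a list of inputs with large losses. Using the list improves the selection exponent at every polynomial per-candidate budget between $1$ and $n$. Without it, fresh evaluations can match this exponent across that whole range only when the candidates are numerous and loss differences have at least $r^\star$ moments.

**Limitations and future work.** The results are worst-case rates, and we report no experiments. The procedures use known class parameters, and their constants are not optimized. The improvement exponent $1/2-\gamma$ tends to zero as $p\uparrow2$. Adaptation to unknown moments, gap-dependent query costs, and the best rate with a single batch are not addressed.

## A Reader's Guide and Proof Map

Appendix B evaluates the quantities $\Omega_k$ and gives a mean estimator with a deterministic query budget. Appendices C and D prove the two halves of (6). Appendix E derives the corollaries.

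| Term | Upper bound | Lower bound |
|---|---|---|
| $\Omega_1\asymp\Phi_{\gamma,\gamma}$ | Queries on tail inputs | Common tail, adaptive queries |
| $\Omega_2=\Psi$ | Shared pool of reference losses | Common tail, all fresh rows revealed |
| $\Omega_3\asymp\Phi_{\gamma',\beta'}$ | Fresh pairs | Private spikes |

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. We repeatedly use $p/2\le a\le r-1$, $d>p$, and $\ell\le\Lambda\le n$.

## B Shared Technical Lemmas

### B.1 Evaluating the Rates

**Lemma 6.** *We have $\Omega_1\asymp\Phi_{\gamma,\gamma}$, $\Omega_2=\Psi$, and, for $r<\infty$, $\Omega_3\asymp\Phi_{\gamma',\beta'}$. For each $k$,*
$$\sum_{h\ge0:\,2^h\le\Lambda}\omega_k(2^h)\lesssim\Omega_k.\tag{7}$$

*Proof.* For $s\ge0$, $x>0$ and $0<y\le\infty$,
$$\sup_{T\ge1}\min\{T^{1-p/2}\sqrt x,\ T^{-s}\sqrt y\}=\min\{x^{\phi(s)}y^{1/2-\phi(s)},\sqrt y\}.\tag{8}$$
Indeed, for finite $y$ the supremum is attained at $T=1$ if $y\le x$, and at the crossing point otherwise.

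Each $Q_k$ is the minimum of two nonincreasing functions $Q',Q''$ of the form $T^{-s}\sqrt y$. Moreover,
$$\sup_T\min\{A,Q',Q''\}=\min\Big\{\sup_T\min\{A,Q'\},\ \sup_T\min\{A,Q''\}\Big\}.$$
To see this, note that if two thresholds attain a given level in the two problems on the right, the smaller threshold attains it on the left.

For $k=2$, formula (8) now gives
$$\omega_2(\ell)=\min\{(\ell/n)^\gamma,\ \ell^{1/2}n^{-\beta}N^{\beta-1/2},\ (\ell/N)^{1/2}\}.$$
Hence $\omega_2(\Lambda)=\Psi$ and $\omega_2(\ell)\le(\ell/\Lambda)^\gamma\Psi$. Both claims follow.

For $k=1$ take $(g,b)=(\gamma,\gamma)$, and for $k=3$ take $(g,b)=(\gamma',\beta')$. Then $\omega_k=\min\{U,V\}$, where
$$U(\ell)=(\ell/n)^g,\qquad V(\ell)=\min\{n^{-g}\ell^b(m_*/m_\ell)^{1/2-b},\ m_\ell^{-1/2}\}.$$
If $N=0$, then $\omega_k=U$ and the claims are immediate. Assume $N\ge1$. For $\ell'\ge\ell\ge1$, the inequality $\ell'/\ell\le1+\ell'-\ell$ gives constants $c,C>0$ with
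$$V(\ell')\le(\ell'/\ell)^b\,2^{-(1/2-b)(\ell'-\ell)}V(\ell)\le C2^{-c(\ell'-\ell)}V(\ell).\tag{9}$$
The terms of (7) with $U\le V$ sum to at most a constant times the last such term. By (9), the other terms sum to at most a constant times the first of them. This proves (7).

If $m\ge m_*$, then $V(1)\le U(1)$. Thus (9) gives
$$\Omega_k\asymp V(1)\asymp\min\{n^{-b}m^{b-1/2},m^{-1/2}\}=\Phi_{g,b}.$$

If $m<m_*$, put $\ell_*=\max\{1,\log_2\min(K,m_*/m)\}$, so that $\Phi_{g,b}\asymp U(\ell_*)$. For $\ell\le\ell_*$ we have $\omega_k(\ell)\le U(\ell_*)$. If $\ell_*<\ell\le\Lambda$, then $m_{\ell_*}\ge m_*$, and so $V(\ell)\lesssim V(\ell_*)\le U(\ell_*)$.

For the reverse bound take $\ell=(\ell_*+1)/2$. Since $m_*/m\ge2^{\ell_*-1}$, we have $m_*/m_\ell\ge2^{\ell-2}$. Also $m_*\le n^{2g}$. Both entries of $V(\ell)$ are therefore at least a constant times $n^{-g}2^{(1/2-b)\ell}\gtrsim U(\ell)$. Hence $\omega_k(\ell)\gtrsim U(\ell_*)$. □

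### B.2 Estimating a Mean from Flagged Observations

Integrating the tail bound in Bernstein's inequality gives the following moment form. If $\overline X$ averages $S$ i.i.d. variables with $|X|\le\lambda$ and $\mathbb EX^2\le\sigma^2$, then, for $q\ge1$ and a universal $C$,
$$\|\overline X-\mathbb EX\|_q\le C\big(\sigma\sqrt{q/S}+\lambda q/S\big).\tag{10}$$

**Lemma 7.** *Let $(X_i,J_i)_{i\le S}$ be i.i.d., with $J_i\in\{0,1\}$, $X_i=X_iJ_i$, $\mathbb EJ_i\le\pi$ and $\mathbb EX_i^2\le\sigma^2$. Here $\pi\in(0,1]$ and $\sigma>0$ are known. For $q\ge1$ and real $\mu\ge0$, there is an estimator $\widehat x$ that sees all the flags $J_i$, reads at most $\mu$ of the $X_i$, and satisfies*
$$\|\widehat x-\mathbb EX\|_q\le C\sigma\sqrt\pi\,\min\left\{1,\sqrt{\frac q\mu}+\sqrt{\frac q{S\pi}}\right\}.$$

*Proof.* Cauchy–Schwarz gives $|\mathbb EX|\le\sigma\sqrt\pi$. If $\mu<12$ or the minimum equals one, output zero. Otherwise put
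$$S'=\min\{S,\lfloor\mu/(6\pi)\rfloor\}\ge1,\qquad\text{so that}\quad 1/S'\le1/S+12\pi/\mu .$$
Let $\widetilde x$ be the average of $X_1,\dots,X_{S'}$ after clipping to $[-\lambda,\lambda]$, where $\lambda=\sigma\sqrt{S'/q}$. This is a standard truncation (cf. Bubeck et al., 2013). Its bias is at most $\sigma^2/\lambda$, so (10) gives $\|\widetilde x-\mathbb EX\|_q\le C\sigma\sqrt{q/S'}$.

Computing $\widetilde x$ requires $F=\sum_{i\le S'}J_i$ reads. Output $\widetilde x$ if $F\le\mu$, and zero otherwise. We have
$$\mathbb P(F>\mu)\le e^{-\mu}\mathbb Ee^F\le e^{-\mu+(e-1)\mu/6}\le e^{-\mu/2}.$$
This event adds at most $\sigma\sqrt\pi\,e^{-\mu/(2q)}\le\sigma\sqrt{\pi q/\mu}$ to the $L^q$ error. □

## C Fixed-Budget Upper Bounds

ES is positively homogeneous. After multiplying all losses by a class constant, we may assume that $M_0^{1/p}+B\le\min\{\alpha,\tau\}\le1/2$. By Markov's inequality, all $\alpha$-quantiles then lie in $[-1,1]$, and
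$$\mathbb E|L_j|^p\le1,\qquad \mathbb P(L_j>T/2)\le T^{-p},\qquad\|L_j-L_0\|_r\le1/2.\tag{11}$$

In the unlinked experiment, the procedure first evaluates the reference on $\lfloor N/2\rfloor$ fresh inputs. We call these inputs the *pool*.

### C.1 Estimating One Candidate

**Lemma 8.** *In experiment $\mathsf e$, for each $j\in[K]$ and $1\le\ell\le\Lambda$, there is an estimator using at most $\ell m_\ell/8$ queries, apart from the pool's reference evaluations, such that*
$$\|\widehat\theta_j-\theta_j\|_\ell\lesssim\max_{k\in\mathcal K_{\mathsf e}}\omega_k(\ell).$$

*Proof.* Put $\mu=\ell m_\ell/24$. Each construction below uses at most $3\mu$ queries, and Lemma 7 is always applied with this $\mu$ and $q=\ell$. Errors are combined by the triangle inequality, so different parts may use the same data.

**Decomposition.** For $T\ge1$, let $w_T(z)=(\min\{z,T\}-1)_+$ and
$$c_j=\min_{|t|\le1}\Big\{t+\tau^{-1}\int_t^1\mathbb P(L_j>z)\,dz\Big\}.$$
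With $D=(L_j-T)_+-(L_0-T)_+$, representation (2) gives
$$\theta_j=c_j-c_0+\tau^{-1}\{\mathbb Ew_T(L_j)-\mathbb Ew_T(L_0)+\mathbb ED\}.\tag{12}$$

**The body.** Let $F_j$ be the cdf of $L_j$, and let $\widehat F_j$ be its empirical version from $S\ge1$ observations. The plug-in estimate of $c_j$ has error at most $\tau^{-1}\int_{-1}^1|\widehat F_j-F_j|$. Minkowski's inequality and (10), or boundedness when $\ell>S$, give
$$\|\widehat c_j-c_j\|_\ell\lesssim\sqrt{\ell/S}.\tag{13}$$
Also $0\le w_T\le T$ and $\mathbb Ew_T(L_j)^2\le T^{2-p}$. These bounds hold for the reference too. The archive therefore estimates every term in (12) except $\mathbb ED$ with total $L^\ell$ error $O(A+T\ell/n)$.

**The tail with linked records.** If $|X|\le|L_j-L_0|J$ for a flag $J$ with $\mathbb EJ\le T^{-p}$, then Hölder's inequality allows the choice
$$\pi=T^{-p},\qquad\sigma^2=T^{-p(1-2/r)},\qquad\sigma\sqrt\pi=T^{-a}\tag{14}$$
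in Lemma 7. Apply that lemma to $X=D_+$ on $\mathcal I_j$, with flag $\mathbf 1\{L_j>T\}$. Apply it also to $X=(-D)_+$ on $\mathcal I_0$, with flag $\mathbf 1\{L_0>T\}$. The flags are known from the archive, and each read costs one query. The difference of the two estimates has error
$$O\big(Q_1+T^{p/2-a}\sqrt{\ell/n}\big)=O(Q_1+A).$$

**The tail with unlinked records.** Apply Lemma 7 on the pool to $X=D\mathbf 1\{L_0>T/2\}$, with flag $\mathbf 1\{L_0>T/2\}$. By (11) and (14), the error is $O(Q_1+Q_2)$. Here we use $\lfloor N/2\rfloor\ge N/3$ for $N\ge2$, and $Q_2=T^{-a}$ for $N\le1$.

It remains to estimate the mean of $X'=D\mathbf 1\{L_0\le T/2\}$. With $Y=2(L_j-L_0)$, we have $0\le X'\le Y\mathbf 1\{Y>T\}$ and $\|Y\|_r\le1$. Thus $X'=0$ if $r=\infty$. For finite $r$,
$$\mathbb EX'\le T^{1-r},\qquad\mathbb E(X')^2\le T^{2-r}.$$
If $m_\ell\le24T^r$, estimate $\mathbb EX'$ by zero. Otherwise $\mu\ge1$. In that case evaluate both models on $\lfloor\mu\rfloor$ fresh inputs and apply Lemma 7 with $J=\pi=1$. In both cases the error is $O(Q_3)$.

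**Choosing the threshold.** Let $Q=\max_{k\in\mathcal K_{\mathsf e}}Q_k$. It is continuous in $T$ and at most $T^{-a}$.

If $A\le Q$ at $T=1$, choose $T\ge1$ with $A=Q$. Then $A\le T^{-a}$, so $T^p\le T^d\le n/\ell$, and hence $T\ell/n\le A$. The total error is $O(A+Q)=O(\max_{k\in\mathcal K_{\mathsf e}}\omega_k(\ell))$.

Otherwise $Q_1<A\le1$ at $T=1$, which implies $\omega_1(\ell)\ge m_\ell^{-1/2}$. In this case ignore the archive and the pool. If $\mu<1$, output zero, which suffices because $|\theta_j|\lesssim1$ and $m_\ell<24$. If $\mu\ge1$, evaluate both models on $\lfloor\mu\rfloor$ fresh inputs and use (12) with $T=1$. Since $w_1=0$, bound (13) and Lemma 7 with $J=\pi=\sigma=1$ give error $O(\sqrt{\ell/\mu})=O(m_\ell^{-1/2})$. □

### C.2 Elimination with a Reused Archive

**Proposition 9.** *In either experiment, $\mathfrak R_{\mathsf e}\lesssim\max_{k\in\mathcal K_{\mathsf e}}\Omega_k$.*

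*Proof.* Put $\ell_h=2^h$ and $K_h=\max\{1,\lfloor8^{1-\ell_h}K\rfloor\}$. Let $H$ be the last index with $K_H\ge2$. Then $K_0=K$, $K_{H+1}=1$, and $\ell_H\le1+(\Lambda-1)/3\le\Lambda$. For $h\le H$,
$$4K\,64^{-\ell_h}\le K_{h+1}\le K_h/2.\tag{15}$$

Start with $\mathcal A_0=[K]$. In round $h=0,\dots,H$, compute the estimator $\widehat\theta_{j,h}$ of Lemma 8 at level $\ell_h$ for each $j\in\mathcal A_h$. Let $\mathcal A_{h+1}$ consist of the $K_{h+1}$ candidates with the smallest estimates, breaking ties by index. Select the single member of $\mathcal A_{H+1}$.

Each round is one batch of queries. Together the rounds cost at most
$$\sum_{h\le H}8^{1-\ell_h}K\cdot\frac{\ell_hm2^{\ell_h}}8\le N\sum_{\ell\ge1}\ell4^{-\ell}=\frac{4N}9 .$$
The budget is therefore respected, including the pool.

Assign in advance a separate block of fresh inputs to each pair $(j,h)$. Then $\widehat\theta_{j,h}$ is a function of the full loss array and is defined even when $j\notin\mathcal A_h$. Let $e_{j,h}=|\widehat\theta_{j,h}-\theta_j|$, fix a best candidate $j^\star$, and define
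$$\varepsilon_h=\Big(e_{j^\star,h}^{\ell_h}+\frac2{K_{h+1}}\sum_{j=1}^Ke_{j,h}^{\ell_h}\Big)^{1/\ell_h}.$$
At most $K_{h+1}/2$ candidates have $e_{j,h}>\varepsilon_h$, and $j^\star$ is not among them. Let $\mathcal B_h$ be the set of candidates with $e_{j,h'}>\varepsilon_{h'}$ for some $h\le h'\le H$. By (15),
$$j^\star\notin\mathcal B_0,\qquad|\mathcal B_h|\le\sum_{h'=h}^HK_{h'+1}/2<K_{h+1}\quad(h\le H).$$

We claim that, for each $h\le H+1$, some $j_h\in\mathcal A_h\setminus\mathcal B_h$ satisfies
$$\theta_{j_h}\le\theta_{j^\star}+2\sum_{h'<h}\varepsilon_{h'}.$$
Take $j_0=j^\star$. If $j_h$ survives round $h$, keep it. Otherwise choose $j_{h+1}\in\mathcal A_{h+1}\setminus\mathcal B_h$, which is possible because $|\mathcal B_h|<K_{h+1}$. Then $\widehat\theta_{j_{h+1},h}\le\widehat\theta_{j_h,h}$, and both estimates have error at most $\varepsilon_h$. Since $\mathcal B_{h+1}\subseteq\mathcal B_h$, the claim follows by induction.

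The regret is thus at most $2\sum_{h\le H}\varepsilon_h$ on every sample path. Jensen's inequality, (15) and Lemma 8 give
$$\mathbb E\varepsilon_h\le(1+2K/K_{h+1})^{1/\ell_h}\max_j\|e_{j,h}\|_{\ell_h}\le64\max_j\|e_{j,h}\|_{\ell_h}\lesssim\max_{k\in\mathcal K_{\mathsf e}}\omega_k(\ell_h).$$
Summing with (7) completes the proof. □

## D Matching Fixed-Budget Lower Bounds

Fix $T\ge1$ and $1\le\ell\le\Lambda$. We may assume that the procedure makes exactly $N$ queries. Since fresh inputs are i.i.d., we may also assume that it uses only the first $N$ of them.

Each family below consists of laws $P_1,\dots,P_K$ and a comparison law $P_\circ$. Candidate $v$ is uniquely best under $P_v$. Let $\mathcal F_s$ contain the seed, the archive, the first $s$ answers, and any extra information that we choose to reveal. Let $G_{v,s}$ be the density of $\mathbb P_v$ with respect to $\mathbb P_\circ$ on $\mathcal F_s$. In our constructions it is strictly positive.

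### D.1 An Information Lemma

**Lemma 10.** *Suppose there are $\eta\ge0$ and $\mathcal F_{s-1}$-measurable indicators $\iota_{v,s}$, with $\sum_v\iota_{v,s}\le2$, such that for all $v$ and $s$,*
$$\mathbb E_\circ G_{v,0}^2\le e^{\ell/4},\qquad\mathbb E_\circ\big[(G_{v,s}/G_{v,s-1})^2\mid\mathcal F_{s-1}\big]\le1+\eta\,\iota_{v,s},\qquad\eta\,m_\ell\le\frac1{64}.$$
*Then every $\mathcal F_N$-measurable selector has $\max_v\mathbb P_v(\widehat j\ne v)\ge1/30$.*

*Proof.* Let $N_{v,s}=\sum_{s'\le s}\iota_{v,s'}$, and let $\nu_v$ be the largest $s\le N$ with $N_{v,s}\le16m_\ell$. Because the indicators are predictable, $\nu_v$ is a stopping time. The process $G_{v,s}^2e^{-\eta N_{v,s}}$ is a $\mathbb P_\circ$-supermartingale, so
$$\mathbb E_\circ G_{v,\nu_v}^2\le e^{\ell/4+16\eta m_\ell}\le e^{\ell/2}.$$
The event $E_v=\{\nu_v<N\}\cup\{\nu_v=N,\ \widehat j=v\}$ belongs to $\mathcal F_{\nu_v}$ and contains $\{\widehat j=v\}$. By Cauchy–Schwarz,
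$$\mathbb P_v(\widehat j=v)\le\mathbb E_\circ[G_{v,\nu_v}\mathbf 1_{E_v}]\le\sqrt{e^{\ell/2}\,\mathbb P_\circ(E_v)}.$$
Since $\sum_vN_{v,N}\le2N$, at most $K2^{-\ell}/8$ indices have $\nu_v<N$. Using $1/K\le2^{-\ell}$, we obtain $K^{-1}\sum_v\mathbb P_\circ(E_v)\le\frac98\,2^{-\ell}$. Jensen's inequality now gives
$$\frac1K\sum_v\mathbb P_v(\widehat j=v)\le\sqrt{\frac98\Big(\frac{\sqrt e}2\Big)^\ell}\le\frac34e^{1/4}<\frac{29}{30}.\qquad\square$$

In both families, all losses are nonnegative and are positive with probability at most $\tau$. Every lower $\alpha$-quantile is then zero, and $\rho_j=\mathbb EL_j/\tau$. We first work in the class $\mathcal P_{K,p,r}(3^p,1)$.

### D.2 A Common-Tail Family

**Proposition 11.** *On this class, the minimax regret is at least $\min\{A,Q_1\}/960$ in both experiments. It is at least $\min\{A,Q_2\}/960$ in the unlinked experiment.*

*Proof.* Put $\pi=\tau T^{-p}/2$ and $\delta=T^{p/r}\le T$. Under $P_\circ$, draw independently $I\sim\mathrm{Bernoulli}(\pi)$, uniform signs $Z_1,\dots,Z_K$, and $W$ with density
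$$f(z)=\frac3{2T}\Big(1-\frac{|z-2T|}T\Big)_+^2 .$$
Set
$$L_0=IW,\qquad L_j=I(W+\delta Z_j).$$
For $0<u\le1/16$, let $P_v$ have density $1-uIZ_v$ with respect to $P_\circ$. This changes only the conditional law of $Z_v$.

Since $T<W<3T$ almost surely, the losses are positive exactly when $I=1$. Also $\mathbb EL_0^p\le3^p$ and $\|L_j-L_0\|_r=\pi^{1/r}\delta\le1$. Under $P_v$, every incorrect selection has regret
$$\pi\delta u/\tau=T^{-a}u/2.\tag{16}$$

**Information in the archive.** Only the marginal of model $v$ differs from its law under $P_\circ$. Its likelihood ratio is $1-u\zeta(L_v)$, where $\zeta(L_v)=\mathbb E_\circ[IZ_v\mid L_v]$. With $f_\pm(z)=f(z\mp\delta)$, we have $\zeta(0)=0$, and $\zeta=(f_+-f_-)/(f_++f_-)$ at positive losses. Therefore
$$\mathbb E_\circ\zeta(L_v)^2=\pi\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\pi\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4\pi\delta^2\int\big((\sqrt f)'\big)^2=\frac{12\pi\delta^2}{T^2}\le6T^{-d}.$$
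Note that $T^aA=T^{d/2}\sqrt{\ell/n}$. If $u\le T^aA/16$, the archive's likelihood ratio thus has second moment at most
$$\exp(6nu^2T^{-d})\le e^{6\ell/256}.\tag{17}$$

**Adaptive queries.** Take $u=\frac1{16}\min\{1,T^aA,m_\ell^{-1/2}\}$. Let a query $(i,j)$ reveal $L_{i,0}$ as well as $L_{i,j}$. The rows are independent, and each query is a function of the preceding history. Hence $G_{v,s}$ is the product over rows of the likelihood ratios of their revealed entries:
$$G_{v,s}=\prod_i(1-uy_{i,s}),\qquad y_{i,s}=\begin{cases}0,&L_{i,v}\text{ is unrevealed},\\ \zeta(L_{i,v}),&L_{i,v}\text{ is the only revealed entry of row }i,\\ (L_{i,v}-L_{i,0})/\delta,&L_{i,v}\text{ and }L_{i,0}\text{ are revealed}.\end{cases}$$
These cases are exhaustive, since every queried row has its reference entry revealed.

Let $\iota_{v,s}$ indicate that the $s$th query $(i,j)$ has $j=v$ or $i\in\mathcal I_v$. At most two of these indicators equal one. If $\iota_{v,s}=0$, the product is unchanged. Otherwise it is multiplied by $(1-uy_{i,s})/(1-uy_{i,s-1})$. Under $\mathbb P_\circ$, this factor has conditional mean one. Since $|y_{i,s}|\le1$, its conditional variance is at most $u^2/(1-u)^2\le4u^2$.

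Lemma 10 therefore applies with $\eta=4u^2$. By (16), the regret is at least $T^{-a}u/60=\min\{A,Q_1\}/960$.

**Fresh inputs only.** In the unlinked experiment, take instead $u=\frac1{16}\min\{1,T^aA,\sqrt{\ell T^p/N}\}$. Reveal all $N$ fresh rows in $\mathcal F_0$. The likelihood ratio of a complete row has second moment $1+\pi u^2$. With (17),
$$\mathbb E_\circ G_{v,0}^2\le\exp(6\ell/256+N\pi u^2)\le e^{\ell/4}.$$
Queries add no further information, so Lemma 10 applies with $\eta=0$. Equation (16) gives the second bound. □

### D.3 A Private-Spike Family

**Proposition 12.** *For $r<\infty$, the unlinked minimax regret on the same class is at least $\min\{A,Q_3\}/1920$.*

*Proof.* Put $\pi=\tau T^{-p}/2$ and $\pi'=\tau T^{-r}/2$. Under $P_\circ$, draw independently $I\sim\mathrm{Bernoulli}(\pi)$ and $Z_1,\dots,Z_K\sim\mathrm{Bernoulli}(\pi')$. Set
$$L_0=TI,\qquad L_j=T\max\{I,Z_j\}.$$
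Under $P_v$, change the mean of $Z_v$ to $(1-u)\pi'$, where
$$u=\tfrac1{16}\min\{1,\ T^{r-1}A,\ \sqrt{T^r/m_\ell}\}.$$
Then $\mathbb EL_0^p\le1$, $\mathbb E|L_j-L_0|^r\le1$, and $\mathbb P(L_j>0)\le\pi+\pi'\le\tau$. Every incorrect selection has regret
$$T(1-\pi)\pi'u/\tau\ge T^{1-r}u/4 .$$

Under $P_\circ$, the loss $L_v$ equals $T$ with probability at least $\pi$, and equals zero with probability at least $1/4$. Under $P_v$, these probabilities change by at most $\pi'u$. The chi-squared divergence for one record of model $v$ is therefore at most $4(\pi'u)^2/\pi\le2u^2T^{p-2r}$. Since $T^{r-1}A=T^{r-p/2}\sqrt{\ell/n}$, we obtain $\mathbb E_\circ G_{v,0}^2\le e^{2\ell/256}$.

Let a query $(i,j)$ reveal $I_i$ and, if $j\ge1$, also $Z_{i,j}$. The input is fresh, so the likelihood ratio changes only when $Z_{i,v}$ is first revealed. The corresponding factor has conditional variance $u^2\pi'/(1-\pi')\le u^2T^{-r}$.

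Lemma 10 applies with $\iota_{v,s}=\mathbf 1\{j=v\}$ and $\eta=u^2T^{-r}$. The regret is at least $T^{1-r}u/120=\min\{A,Q_3\}/1920$. □

**Completion of Theorems 1 and 2.** Multiplying all losses by $\min\{M_0^{1/p}/3,B\}$ places both families in $\mathcal P_{K,p,r}(M_0,B)$. This preserves the testing problems and multiplies regret by a class constant. Taking suprema over $T$ and $\ell$ in Propositions 11 and 12 gives the lower bound in (6). Proposition 9 gives the upper bound, and Lemma 6 converts (6) into (3) and (4).

Within each family, the reference marginal and the lower quantiles do not depend on $v$. Revealing them leaves the lower bounds unchanged. □

**Remark 13 (Inputs chosen without looking at losses).** Suppose a linked procedure confines its queries to at most $N$ inputs determined by its seed. Reveal those rows completely in $\mathcal F_0$. Conditionally on the seed, the last step of Proposition 11 applies, with at most $n$ remaining records of model $v$. The worst-case regret of such a procedure is therefore at least of order $\Omega_2=\Psi$.

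## E Proofs of the Corollaries

We use the identity
$$\frac12-\phi(s)=\frac{2-p}{2(2s+2-p)}.\tag{18}$$
For the exponents $\gamma$, $\beta$ and $\gamma'$, the quantity $2s+2-p$ equals $d$, $d-p$ and $2r-p$, respectively.

*Proof of Corollary 3.* The middle case of (3) equals $n^{-1/2}(Kn/N)^{1/2-\gamma}$. By (18), $(1/2-\gamma)d/(2-p)=1/2$. Substitute the definition of $N_{\rm sync}$. □

*Proof of Corollary 4.* The linked rate follows from (3). For fixed $K$, we have $\ell\asymp1$ and $m_\ell\asymp N$. The inequalities $r-1\ge a$ and $r/2-1\ge a-p/2$ then give $Q_1,Q_3\lesssim Q_2$. Thus $\mathfrak R_{\rm unl}\asymp\Psi$ by (6). For $N\le n$, we have $\Psi\asymp\min\{n^{-\gamma},n^{-\beta}N^{\beta-1/2}\}$. Finally, (18) gives $\gamma-\beta=(p/d)(1/2-\beta)$. □

*Proof of Corollary 5.* By Theorem 1, $\mathfrak R_{\rm link}=n^{-E+o(1)}$, where
$$E=\tfrac12-(1-y)(\tfrac12-\gamma)\in(\gamma,\tfrac12).$$
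By Theorem 2, it suffices to determine when the other two terms in (4) have decay exponent at least $E$.

The exponent of $\Psi$ is
$$\max\big\{\gamma,\ \tfrac12-(1-x-y)(\tfrac12-\beta),\ (x+y)/2\big\}.$$
The first entry is below $E$. The third exceeds the second only if $x+y>1$, in which case the second already exceeds $E$. So the exponent is at least $E$ exactly when the second entry is. By (18), this means $(1-x-y)/(d-p)\le(1-y)/d$, which is condition (i).

If $r=\infty$, there is no third term and (ii) holds. For finite $r$, the exponent of $\Phi_{\gamma',\beta'}$ is
$$\max\big\{\gamma',\ \tfrac12-(1-y)(\tfrac12-\beta')\big\}.$$
By (18), the first entry is at least $E$ exactly when $y\le1-d/(2r-p)$. The second is at least $E$ exactly when $\beta'\ge\gamma$, that is, when $r/2-1\ge p(1-1/r)$. This inequality reads $r^2-2(1+p)r+2p\ge0$. For $r\ge2$ it is equivalent to $r\ge1+p+\sqrt{1+p^2}$. □
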